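# Equitability under Selfish Mining: A Cube-Root Law for Proof-of-Stake Rewards with Adversarial Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanti et al. showed that, when all parties are honest, geometric rewards are the most equitable in a proof-of-stake system. They allow the token supply to grow by a factor $\exp(\Theta(\sqrt T))$ over $T$ blocks. We ask how much of this survives if one party with a vanishing initial stake $v$ is strategic. In a longest-chain model where rewards depend on block height and ties favor the strategic party, we find a sharp threshold as $T\to\infty$. For $v=o((\log T/T)^{1/3})$, the largest equitable growth factor is $\exp((2.768\ldots+o(1))(T/\log T)^{1/3})$, however small $v$ is. Below the threshold, an explicit accelerating reward function is equitable against every strategy. Above it, every reward function is asymptotically at least as inequitable as a winner-take-all lottery. Geometric rewards are strictly suboptimal, with constant $2.547\ldots$. We also determine the threshold for larger vanishing stakes.

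## 1 Introduction

In a proof-of-stake (PoS) system, block rewards become stake, and stake determines who earns the next reward. Fanti, Kogan, Oh, Ruan, Viswanath and Wang [3] studied two ways in which this feedback concentrates wealth.

The first is luck. They measure it by *equitability*, the normalized variance of a party's final fraction of the stake. If the supply grows by a factor $e^L$ over $T$ blocks, geometric rewards minimize this variance, and it is small exactly when $L$ is small compared with $\sqrt T$. The second is selfish mining. In their simulations, a strategic party with a third of the stake gains substantially, and geometric rewards do not reduce the gain.

One might expect selfish mining to be irrelevant for small parties. Even if it wins every tie, a party with a fraction $x$ of the stake obtains at most about a fraction $x/(1-x)\approx x+x^2$ of the blocks. Its relative advantage disappears as $x\to0$.

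This reasoning misses an interaction between the two effects. Luck can carry a negligible party to a stake from which selfish mining finishes the job. The event is rare, but it can dominate the equitability. We therefore ask: *how much reward can be dispensed equitably when a very small party is strategic, and with which reward function?*

Our results are asymptotic in $T$. They concern one strategic party that wins ties, and rewards that are a fixed function of block height. There are three contributions.

1. We find the sharp threshold for $L$ whenever the initial stake $v$ tends to zero. For very small parties it is $2.768\ldots(T/\log T)^{1/3}$. It crosses over to $1/v$ when $v$ is of order $(\log T/T)^{1/3}$.
2. We give an explicit reward function that attains the threshold against all strategies. The matching impossibility result covers all reward functions, with no smoothness or monotonicity assumption.
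3. We compute the threshold of geometric rewards for very small parties and show that it is strictly lower.

Section 2 gives the model. Section 3 proves the main theorem from two propositions, whose proofs are in the appendices. Section 4 treats geometric rewards, and Section 5 discusses the scope of the results.

### 1.1 Related work

The closest work is [3], whose model and metric we use. Its honest analysis rests on the time-dependent Pólya urn of Pemantle [10]. Its strategic analysis bounds the adversary by an urn called AM-1, and our upper bound starts from a weighted version of that urn. The strategic bounds in [3] assume constant rewards, and the closed-form bound requires the total reward to be at most the initial honest stake. We optimize over all reward functions, let the supply grow without bound, and obtain matching upper and lower thresholds.

Roşu and Saleh [11], Huang et al. [7] and Tang [14] refined the study of stake evolution under honest block production. In particular, Tang showed that small investors behave differently from large ones.

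Selfish mining is due to Eyal and Sirer [2], and the bound $x/(1-x)$ appears in [12]. Our attack uses only its simplest form, in which one block is withheld. Ferreira and Weinberg [4] bound the profitability threshold in PoS with fixed stakes and ties favoring honest parties, and they simulate compounding. To our knowledge, no earlier work determines even the order of the largest equitable reward under strategic behavior.

Urns with nonlinear feedback are studied in [5, 13]. A quadratic advantage at low frequency is also that of a recessive beneficial allele [9]. We use two standard large-deviation tools: change of measure, and exponential bounds from Hamilton–Jacobi subsolutions [1, 6]. The bound on the height of a private chain is the "reach" argument of Ouroboros [8].

## 2 Models and Notation

### 2.1 The PoS model

The initial supply is $1$. The block at height $n\in\{1,\dots,T\}$ earns $r(n)\ge0$, and the total reward is $R>0$. Write

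$$S(n)=1+\sum_{j\le n}r(j),\qquad a_n=\frac{r(n)}{S(n)},\qquad L=\log(1+R).$$

A strategic party $A$ starts with stake $v\in(0,1)$, and an honest party $H$ holds the rest. In each slot $t=1,2,\dots$ one of them is elected. Given the past, $A$ is elected with probability equal to its fractional stake on the main chain at the end of slot $t-1$.

If $H$ is elected, it immediately extends the main chain by a block stamped $t$. If $A$ is elected, it may create blocks stamped $t$ on any blocks with earlier stamps. It may publish them at the end of this or any later slot, or never.

The main chain is a longest published chain, and $A$ decides ties. Its length at the end of slot $t$ is $\ell_t$. No block has height above $T$, and the process ends when $\ell_t=T$. We write $v_A(T)$ for the final fractional stake of $A$.

### 2.2 Modeling assumptions

Letting $A$ decide ties is the worst case, $\gamma=1$, of the connectivity parameter in [3]. Our positive results therefore hold for every $\gamma$. Our negative results use $\gamma=1$.

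With nonconstant rewards and orphaned blocks, one must choose between indexing rewards by slot and by height. We use height, as Bitcoin does. Exactly $R$ is then dispensed, whatever $A$ does.

### 2.3 Equitability

Under strategic behavior the mean of $v_A(T)$ need not equal $v$, so we measure the deviation from $v$ itself.

**Definition 1.** The *strategic equitability* of $r$ is

$$\mathcal E(r,v)=\sup_{\text{strategies of }A}\ \frac{\mathbb E[(v_A(T)-v)^2]}{v(1-v)} .$$

Smaller values are better. For the honest strategy, the ratio is the equitability of [3], and by [3, Lemma 1] it equals

$$1-\prod_{n=1}^T(1-a_n^2). \tag{1}$$

This is at most $1$, the value of a fair lottery for the entire supply.

All limits below are as $T\to\infty$, and $v$, $L$ and $r$ may depend on $T$. Put

$$N=\Big(\frac{12\,T}{\log T}\Big)^{1/3},\qquad D(z)=1+z^3 .$$

### 2.4 Block reward choices

The geometric reward function $r_g$ has $\log S(n)=nL/T$.

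For $\nu\in[0,\infty)$ and $L<N\int_\nu^\infty dz/D$, we define the *accelerating reward function* $r_\nu$ by

$$\log S(n)=N\int_\nu^{z_n}\frac{dz}{D(z)},\qquad\text{where}\qquad \int_\nu^{z_n}\frac{dz}{D(z)^2}=\frac nT\int_\nu^{z_T}\frac{dz}{D(z)^2},$$

and $z_T$ is determined by $\log S(T)=L$. Its inflation per block increases, approximately in proportion to $1+z_n^3$. We also set $r_\infty=r_g$.

## 3 Equitability under Strategic Behavior

**Theorem 1.** *In the model of Section 2, suppose that $v\to0$ and $Nv\to2\nu^2$ with $\nu\in[0,\infty]$. Let*

$$L^*=N\int_\nu^\infty\frac{dz}{1+z^3}\quad\text{if }\nu<\infty,\qquad L^*=\frac1v\quad\text{if }\nu=\infty .$$

*Fix $\delta\in(0,1)$.*

*(a) If $L\le(1-\delta)L^*$, then $\mathcal E(r_\nu,v)\to0$.*

*(b) If $L\ge(1+\delta)L^*$, then $\liminf\mathcal E(r,v)\ge1$ for every sequence of reward functions $r$.*

The limit $\nu$ always exists along subsequences. For $\nu=0$, the threshold is

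$$L^*=\frac{2\pi}{3\sqrt3}\,N=2.768\ldots\Big(\frac T{\log T}\Big)^{1/3},$$

and neither it nor $r_0$ depends on $v$.

The following heuristic explains the formula. At stake $x$, selfish mining adds $x^2$ per unit of $\log S$. Suppose that luck raises $A$'s winning frequency by a further $g\sqrt x$. This costs $g^2/2$ in log-probability per block, regardless of the rewards. It leads to a takeover once $\log S$ has grown by $\int_v^\infty dx/(x^2+g\sqrt x)$.

A tiny party reaches the scale $1/L$ with probability about $vL$, so the takeover has probability about $vLe^{-Tg^2/2}$. This equals $v$ when $Tg^2/2=\log L\approx\frac13\log T$. With that value of $g$, the integral is asymptotic to $L^*$.

The next two propositions make this rigorous. In both, $B=B_T\to\infty$ is a scale such that $Bv\to2y_0^2$ for some $y_0\in[0,\infty)$, and

$$\lambda=4T/B^3 .$$

The variable $y$ represents the stake $2y^2/B$, and $s$ represents $(\log S)/B$.

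### 3.1 Upper bound for all strategies

**Proposition 1.** *Fix $\bar s>0$ and a nondecreasing $C^1$ function $h:[0,\bar s]\to(0,\infty)$. Suppose that $\log S(n)=B\,s(n/T)$, where*

$$s'=c\,h(s),\qquad s(0)=0,\qquad s(1)\le\bar s,\qquad c=c_T\in(0,1].$$

*Let $\Phi(y,s)$ be a fixed function on $[0,\infty)\times[0,\bar s]$ with locally Lipschitz first derivatives, satisfying*

$$\Phi_y\ge0,\qquad \Phi_s+y^3\Phi_y+\tfrac14h(s)\Phi_y^2\le0. \tag{2}$$

*Fix $\bar y>y_0$ and put $\Gamma=\Phi(\bar y,\bar s)-\Phi(y_0,0)$. If $\liminf\lambda\Gamma/\log B>1$, then $\mathcal E(r,v)\to0$.*

(Proof in Appendix A.)

### 3.2 Selfish mining from a small stake

Let $\sigma_n=B^{-1}\sum_{j\le n}a_j$.

**Proposition 2.** *Fix a bounded Lipschitz function $w:[0,\infty)\to[0,\infty)$ and a solution of $y'=y^3+w(s)$ that blows up at a finite time $\bar s$. If $y_0>0$, assume $0\le y(0)<y_0$. If $y_0=0$, assume $y(0)=0$ and $\lambda=O(\log B)$. Suppose that the reward functions satisfy $\liminf L/B>\bar s$ and*

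$$\limsup\ \frac{4}{B^3\log B}\ \max_{0\le m<T}\sum_{n=m+1}^Tw(\sigma_n-\sigma_m)^2<1. \tag{3}$$

*Then $\liminf\mathcal E(r,v)\ge1$.*

(Proof in Appendix B.)

### 3.3 Proof of Theorem 1

When $\nu<\infty$, take $B=N$. Then $y_0=\nu$ and $\lambda=\frac13\log T\sim\log B$. When $\nu=\infty$, take $B=1/v=o(N)$. Then $y_0=1/\sqrt2$ and $\lambda/\log B\to\infty$.

**Part (b).** For $\nu<\infty$, let $w\in(0,1)$ be constant. The left side of (3) is then $w^2$ for every sequence of reward functions. The blow-up time is $\bar s=\int_{y(0)}^\infty dy/(y^3+w)$. If $w$ is close to $1$ and $y(0)$ is close to $\nu$, this is less than $(1+\delta)\int_\nu^\infty dz/D$.

For $\nu=\infty$, take $w=0$ and $y(0)$ slightly below $1/\sqrt2$, so that $\bar s=1/(2y(0)^2)<1+\delta$. Proposition 2 applies in both cases.

**Part (a), $\nu<\infty$.** For $y^3\le D(z)$, define

$$\varphi(y,z)=2y-\frac{y^4}{2D(z)}-z-\int_0^z\frac{t^6}{2D(t)^2}\,dt .$$

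For larger $y$, set $\varphi(y,z)=\varphi(D(z)^{1/3},z)$. With $\hat y=\min(y,D^{1/3})$, we have

$$\varphi_y=2\Big(1-\frac{\hat y^3}{D}\Big),\qquad \varphi_z=\frac{3z^2\hat y^4-z^6}{2D^2}-1 .$$

Both derivatives are locally Lipschitz, and direct substitution gives

$$\varphi_z+\frac{y^3}{D}\varphi_y+\frac14\varphi_y^2=-\frac{(\hat y^2-z^2)^2(2\hat y^2+z^2)}{2D^2}\le0,\qquad \frac{d}{dz}\varphi(z,z)=\frac1{D^2}. \tag{4}$$

Let $\bar s=(1-\delta)\int_\nu^\infty dz/D$. Let $z(s)$ solve $z'=D(z)$ with $z(0)=\nu$, and put

$$Z=z(\bar s),\qquad I=\int_\nu^Z\frac{dz}{D^2},\qquad h(s)=I\,D(z(s)),\qquad \Phi(y,s)=\frac{\varphi(y,z(s))}{I}.$$

The function $r_\nu$ has the form required by Proposition 1, with $c=I^{-1}\int_\nu^{z_T}dz/D^2\le1$. The first part of (4) gives (2). For $\bar y=D(Z)^{1/3}>Z$, the second part gives

$$\Gamma>\frac{\varphi(Z,Z)-\varphi(\nu,\nu)}{I}=1 .$$

Hence Proposition 1 applies.

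**Part (a), $\nu=\infty$.** Geometric rewards with $L\le\bar sB$ have the required form with $h\equiv\bar s$. For each $\kappa>0$, the function

$$\Phi(y,s)=\frac1{\bar s}\Big(2\int_0^y\big(\sqrt{\kappa^2+t^6}-t^3\big)\,dt-\kappa^2s\Big)$$

satisfies (2). As $\bar y\to\infty$, the corresponding $\Gamma$ tends to

$$\Gamma_\kappa=\frac1{\bar s}\Big(2\int_{y_0}^\infty\big(\sqrt{\kappa^2+t^6}-t^3\big)\,dt-\kappa^2\bar s\Big). \tag{5}$$

Take $\bar s=1-\delta$. As $\kappa\to0$, we have $\bar s\,\Gamma_\kappa/\kappa^2\to\int_{y_0}^\infty t^{-3}dt-\bar s=\delta$. So $\Gamma>0$ for suitable $\kappa$ and $\bar y$. This suffices, because $\lambda/\log B\to\infty$. ∎

## 4 Comparison of Reward Functions

By Theorem 1, geometric rewards attain the threshold when $1/N\ll v\ll1$. For very small parties they do not. Let

$$J=\int_0^\infty\frac{dt}{\sqrt{1+t^6}}=1.402\ldots,\qquad L_g=2^{-1/3}JN=2.547\ldots\Big(\frac T{\log T}\Big)^{1/3}.$$

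**Theorem 2.** *In the model of Section 2, suppose that $Nv\to0$, and fix $\delta\in(0,1)$. If $L\le(1-\delta)L_g$, then $\mathcal E(r_g,v)\to0$. If $L\ge(1+\delta)L_g$, then $\liminf\mathcal E(r_g,v)\ge1$.*

*Proof.* The function $t\sqrt{1+t^6}-t^4$ vanishes at $0$ and at $\infty$. Integrating its derivative gives

$$\int_0^\infty\big(\sqrt{1+t^6}-t^3\big)\,dt=\tfrac34J.$$

Take $B=N$ and $y_0=0$. Given $\bar s$, put $\kappa=(J/\bar s)^{3/2}$.

For the first claim, let $\bar s=(1-\delta)2^{-1/3}J$. Then (5) gives $\Gamma_\kappa=J^3/(2\bar s^3)>1$, and Proposition 1 applies.

For the second, let $\mu=(1+\delta)2^{-1/3}J$ and choose $\bar s<\mu$ with $J^3<2\mu\bar s^2$. The solution of $y'=\sqrt{\kappa^2+y^6}$ with $y(0)=0$ blows up at time $\bar s$. Set $w=\sqrt{\kappa^2+y^6}-y^3$ before $\bar s$ and $w=0$ afterwards. Since $w'=-3y^2w$ is bounded and $w\to0$ at $\bar s$, the function $w$ is Lipschitz and nonincreasing. Moreover,

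$$\int_0^\infty w^2\,ds=\int_0^\infty\Big(2\big(\sqrt{\kappa^2+y^6}-y^3\big)-\frac{\kappa^2}{\sqrt{\kappa^2+y^6}}\Big)dy=\frac{J^3}{2\bar s^2}.$$

Every increment of $\sigma_n$ is at least $(1-o(1))\mu/T$. So the left side of (3) is at most $J^3/(2\mu\bar s^2)<1$, and Proposition 2 applies. ∎

The table gives the asymptotically largest $L$ for which a party with $Nv\to0$ has equitability at most a fixed $\varepsilon\in(0,1)$.

| Behavior | Geometric rewards | Best reward function |
|---|---|---|
| Honest [3] | $\sqrt{T\log(1/(1-\varepsilon))}$ | the same |
| Strategic, winning ties | $2.547\ldots(T/\log T)^{1/3}$ | $2.768\ldots(T/\log T)^{1/3}$ |

Acceleration helps because selfish mining has more time to amplify early luck than late luck. It therefore pays to spread the early growth over more blocks. The honest formula (1) is symmetric in the $a_n$, so it cannot detect this.

## 5 Discussion

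**Dependence on $\varepsilon$.** Under honest behavior, a designer can trade equitability for a larger reward. The strategic threshold does not depend on $\varepsilon\in(0,1)$, so to first order in $L$ this tradeoff disappears.

**Scale.** Like the $e^{\sqrt T}$ law of [3], the thresholds correspond to very large supply growth. They describe the limit of what a reward function can achieve. We do not give numerical guarantees for a particular $T$.

**Tie-breaking.** The attack relies on withholding one block at no risk. When $\gamma<1$ is fixed, a withheld block can be lost, and our lower bounds do not apply.

## 6 Conclusion

A party that wins ties, however small its initial stake, lowers the equitable logarithmic growth of the supply from order $\sqrt T$ to at most order $(T/\log T)^{1/3}$. Against a very small party, accelerating rewards are strictly better than geometric ones.

Three questions remain open. Does a fixed $\gamma<1$ restore the $\sqrt T$ law? Can rewards that react to the current stakes raise the threshold? What happens when many small parties are strategic at once?

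## Appendix A. Proof of Proposition 1

Fix a strategy. All estimates below are uniform over strategies.

The hypothesis forces $\Gamma>0$ and $\lambda\to\infty$, so $B^3=o(T)$. Put $s_n=s(n/T)$, $\theta_n=B(s_n-s_{n-1})$ and $k=\lceil\log T\rceil$. Then

$$\theta_{n+1}=\frac{cB}{T}\,h(s_n)\,(1+O(1/T)).$$

The sequence $\theta_n$ is nondecreasing, and hence so is $r(n)=S(n-1)(e^{\theta_n}-1)$. Set $r(n)=r(T)$ for $n>T$. For $0\le n<T$,

$$\frac{r(n+k)}{S(n)}=\theta_{n+1}\big(1+O(kB/T)\big)=\theta_{n+1}\big(1+o(1/B)\big). \tag{6}$$

**Step 1: a dominating urn.** Let $\xi_t$ indicate that $A$ is elected in slot $t$. Define $\rho_0=0$ and $\rho_t=\max(\rho_{t-1}+2\xi_t-1,0)$.

By induction, every block with stamp at most $t$ has height at most $\ell_t+\rho_t$. Indeed, a slot of $A$ raises the largest possible height by at most one and raises $\rho$ by one. A slot of $H$ creates a block of height $\ell_{t-1}+1\le\ell_t$ and lowers $\rho$ by at most one.

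Thus, if $\rho_{t-1}<k$, a block of $A$ stamped $t$ is worth at most $r(\ell_{t-1}+k)$. Define

$$X_t=\frac{B}{S(\ell_t)}\Big(v+\sum_{j\le t}\xi_j\,r(\ell_{j-1}+k)\Big),\qquad \bar x=2\bar y^2 .$$

Let $\tau$ be the first $t$ with $\ell_t=T$, $\rho_t=k$ or $X_t\ge\bar x$. A chain contains at most one block with each stamp, so $A$'s fractional stake is at most $X_t/B$ for all $t\le\tau$. Up to $\tau$ there are at most $T$ slots of $H$ and at most $T+k$ slots of $A$. Hence $\tau\le2T+k$.

Suppose that $t<\tau$, $X_t=x$ and $\ell_t=n$. Write $s=s_n$, $\theta=\theta_{n+1}$ and $d=\theta/B$. Let $F(x,s)$ be nondecreasing in $x$ and nonincreasing in $s$. The conditional expectation of $F(X_{t+1},s_{\ell_{t+1}})$ is then at most $\mathbb E F(x+\Delta x,s+\Delta s)$, where

$$(\Delta x,\Delta s)=\begin{cases}\big(B\,r(n+k)/S(n),\ 0\big)&\text{with probability }x/B,\\ \big(-x(1-e^{-\theta}),\ d\big)&\text{otherwise.}\end{cases}$$

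This holds because $A$ is elected with probability at most $x/B$, and publications by $A$ can only increase $\ell_{t+1}$. From (6) and $\theta=o(1/B)$, we get

$$\mathbb E\Delta x=d\,x\,(x+o(1)),\qquad \mathbb E\Delta s=d\,(1+o(1)),\qquad \lambda\,\mathbb E(\Delta x)^2\le(4+o(1))\,d\,x\,h(s). \tag{7}$$

Also $\lambda(|\Delta x|+|\Delta s|)=O(1/B)$.

**Step 2: the first moment.** Take $F=xe^{-(\bar x+1)s}$. Its expected increment is at most

$$e^{-(\bar x+1)s}\,d\,x\,(x-\bar x-1+o(1))\le0.$$

So there is a constant $C$ such that

$$\mathbb EX_{\tau'}\le CBv\qquad\text{for every stopping time }\tau'\le\tau. \tag{8}$$

**Step 3: long private chains are rare.** Before $\tau$, the party $A$ is elected with probability at most $\bar x/B=o(1)$. The expected increment of $e^{3\rho_t}$ is therefore nonpositive when $\rho_t\ge1$. It is at most $e^3X_t/B$ when $\rho_t=0$. By (8),

$$(e^{3k}-1)\,\mathbb P(\rho_\tau=k)\le e^3(2T+k)\,Cv .$$

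Hence $\mathbb P(\rho_\tau=k)=o(v)$.

**Step 4: large stakes are rare.** Fix a small $\eta\in(0,\bar x)$ and put

$$\Psi(x,s)=\Phi\big(\sqrt{(x+\eta)/2},\,s\big)-\eta s.$$

This function has Lipschitz derivatives on $[0,\bar x+1]\times[0,\bar s]$. By (2),

$$\Psi_x\ge0,\qquad \Psi_s+x^2\Psi_x+2hx\Psi_x^2\le-\eta .$$

In particular, $\Psi$ is nonincreasing in $s$. Let $\Delta\Psi$ be its increment under $(\Delta x,\Delta s)$. Taylor's theorem, (7) and $\lambda\to\infty$ give

$$\mathbb E\Delta\Psi=d\,(\Psi_s+x^2\Psi_x+o(1)),\qquad \tfrac\lambda2\,\mathbb E(\Delta\Psi)^2\le d\,(2hx\Psi_x^2+o(1)).$$

Since $\lambda\Delta\Psi=o(1)$, it follows that $\mathbb Ee^{\lambda\Delta\Psi}\le1+\lambda d(-\eta+o(1))\le1$. Thus $\exp(\lambda\Psi(X_t,s_{\ell_t}))$ is a supermartingale up to $\tau$.

Let $\tau'$ be the first $t\le\tau$ with $X_t\ge\eta$, or $\tau$ if there is none. By (8), $\mathbb P(X_{\tau'}\ge\eta)\le CBv/\eta$. Upward jumps are $o(1)$, so $X_{\tau'}\le2y_0^2+2\eta$ for large $T$. Optional stopping from $\tau'$ gives

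$$\mathbb P(X_\tau\ge\bar x)\le\frac{CBv}{\eta}\exp\Big(-\lambda\big[\Psi(\bar x,\bar s)-\Psi(2y_0^2+2\eta,0)\big]\Big).$$

The bracket tends to $\Gamma$ as $\eta\to0$. For a small fixed $\eta$, the hypothesis on $\lambda\Gamma$ makes the right side $o(v)$.

**Step 5: conclusion.** Outside the events of Steps 3 and 4, the process ends at $\tau$ with $v_A(T)\le X_\tau/B<\bar x/B$. Therefore

$$\mathbb E(v_A(T)-v)^2\le v^2+\frac{\bar x}{B^2}\,\mathbb EX_\tau+o(v)=o(v).\qquad∎$$

## Appendix B. Proof of Proposition 2

### B.1 Withholding one block

The attack is most easily described by height. Let $\zeta_n$ indicate that $A$ owns block $n$ of the final chain, and let $u_n$ be its fractional stake after that block. Then

$$u_0=v,\qquad u_n=u_{n-1}+a_n(\zeta_n-u_{n-1}).$$

Let $p_n$ be the conditional probability that $\zeta_n=1$, given $\zeta_1,\dots,\zeta_{n-1}$. Under honest play, $p_n=u_{n-1}$.

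After winning block $n<T$, the party $A$ may *hold* it for one slot. With probability $u_{n-1}$, $A$ is elected again. It then publishes block $n$ and owns block $n+1$. Otherwise $H$ produces a competing block at height $n$. In that case $A$ publishes and wins the tie, and the next slot gives it block $n+1$ with probability $u_n$.

So if $A$ holds each block it wins after height $m$, then $p_{m+1}=u_m$ and

$$p_{n+1}=u_n+\zeta_n\,u_{n-1}(1-u_n)\qquad(n>m). \tag{9}$$

The party may start or stop holding at any stopping time of $(\zeta_n)$.

Put $V_n=\sum_{j\le n}a_j^2$. For a window $(m,m']$ of heights, call $\sum_{m<n\le m'}a_n$ its *length* and $V_{m'}-V_m$ its *noise*. In the next three lemmas, probabilities are conditional on the history up to height $m$.

### B.2 The three phases of the attack

**Lemma 1 (seeding).** *Suppose that $A$ is honest on a window $(m,m']$ with noise $W$. Suppose that $u_m$, $W$ and all $a_n$ in the window are at most $\bar u\le1$. Then*

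$$\mathbb P(u_{m'}\ge W/4)\ge\frac{u_mW^3}{4096\,\bar u^4}.$$

*Proof.* Write $x=u_m$. Throughout the window, $\mathbb Eu_n=x$ and $\mathbb Eu_n^2\le x^2+xW$. By (1), $\mathbb Eu_{m'}^2\ge x(1-e^{-W})\ge xW/2$.

The conditional mean of $u_n^3$ is at most $u_{n-1}^3+3a_n^2u_{n-1}^2+a_n^3u_{n-1}$. Summing over the window gives $\mathbb Eu_{m'}^3\le8x\bar u^2$.

Values of $u_{m'}$ below $W/4$ contribute at most $xW/4$ to the second moment. Hölder's inequality therefore gives $xW/4\le(8x\bar u^2)^{2/3}\,\mathbb P(u_{m'}\ge W/4)^{1/3}$. ∎

From now on, $K=\log B$ and $\beta=K^{-2}$.

**Lemma 2 (climbing).** *Assume the hypotheses of Proposition 2. Let $m'$ be the first index with $\sigma_{m'}-\sigma_m\ge\bar s$. Suppose that $m'<T$, that $(m,m'+1]$ has noise at most $K^3/B$, and that all its $a_n$ are at most $\bar u=K^4/B$. If $Bu_m\ge2y(0)^2+3\beta$, then for large $T$ the party $A$ can reach stake $\bar u$ by height $m'$ with probability at least $B^{-1+\chi}$. The constant $\chi>0$ depends only on the gap in (3).*

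*Proof.* Let $A$ hold its blocks. Put $X_n=Bu_n$ and $w_n=w(\sigma_n-\sigma_m)$, and define

$$d_n=w_n\sqrt{8u_{n-1}/B^3},\qquad q_n=p_n+d_n,$$

$$M_t=B\sum_{n=m+1}^t\big(a_n+(1-\bar u)a_{n+1}u_{n-1}\big)(\zeta_n-q_n).$$

Let $\tau$ be the first $t\ge m$ with $X_t\ge K^4$, $M_t\le-\beta$ or $t=m'$. For $m<n\le\tau$ we have $u_{n-1}\le q_n\le3\bar u$. Let $\mathbb Q$ be the law under which $\zeta_n$ has conditional mean $q_n$ up to $\tau$. Let $G=\{M_\tau>-\beta\}$.

*The event $G$ implies success.* Sum the increments of $u$ using (9). Then use $1-u_n\ge1-\bar u$ for $n<\tau$, and $\zeta_n\ge(\zeta_n-q_n)+u_{n-1}$. For $t\le\tau$, this gives

$$X_t\ge X_m+M_t-B\bar u^2+\sum_{n=m+1}^t\Big(\frac{a_n}B\,w_n\sqrt{8X_{n-1}}+(1-\bar u)\frac{a_{n+1}}B\,X_{n-1}^2\Big). \tag{10}$$

The term $B\bar u^2$ pays for including the summand that contains $a_{t+1}$.

Let $\hat x(s)=\min(2y(s)^2,K^4)$, with $\hat x(s)=K^4$ for $s\ge\bar s$. The equation for $y$ gives

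$$\hat x(s)\le2y(0)^2+\int_0^s\big(w\sqrt{8\hat x}+\hat x^2\big).$$

Both terms of the integrand are bounded and Lipschitz, with constants $K^{O(1)}$. The increments of $\sigma_n$ are at most $K^4/B^2$. If each $X_{n-1}$ is replaced by $\hat x(\sigma_{n-1}-\sigma_m)$, the sum in (10) therefore differs from the integral up to $\sigma_t-\sigma_m$ by at most $K^{O(1)}/B=o(\beta)$.

The sum is increasing in each $X_{n-1}$. Induction on $t$ now gives

$$X_t\ge\hat x(\sigma_t-\sigma_m)+\beta \tag{11}$$

for all $t<\tau$, and also for $t=\tau$ on $G$. Hence $X_\tau\ge K^4$ on $G$.

*The event $G$ is not too rare under $\mathbb Q$.* The stopped process $M$ is a $\mathbb Q$-martingale, and

$$\mathbb E_{\mathbb Q}M_\tau^2\le B^2\cdot\frac{4K^3}{B}\cdot3\bar u=12K^7.$$

By Cauchy–Schwarz,

$$0=\mathbb E_{\mathbb Q}M_\tau\le-\beta\,(1-\mathbb Q(G))+\sqrt{12K^7\,\mathbb Q(G)} .$$

So $\mathbb Q(G)\ge K^{-O(1)}$.

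*Changing the measure back.* By (11), $p_n\ge u_{n-1}\ge\beta/B$ for $m<n\le\tau$, so $d_n/p_n=o(1)$. Fix $b>1$. Under $\mathbb P$, the conditional $b$-th moment of the one-step likelihood ratio is

$$p_n\Big(1+\frac{d_n}{p_n}\Big)^b+(1-p_n)\Big(1-\frac{d_n}{1-p_n}\Big)^b\le\exp\Big((1+o(1))\,b(b-1)\frac{4w_n^2}{B^3}\Big).$$

Multiplying these bounds and applying Hölder's inequality yields

$$\mathbb P(G)\ge\mathbb Q(G)^{b/(b-1)}\exp\Big(-(1+o(1))\,b\sum_{n>m}\frac{4w_n^2}{B^3}\Big).$$

Take $b$ close to $1$ and use (3). ∎

**Lemma 3 (takeover).** *For each $\alpha\in(0,1/2)$ there is a constant $C$ with the following property. If $u_m\ge x>0$, and $(m,m']$ has length at least $C/x$ and noise $W$, then $A$ can reach stake $1-\alpha$ by height $m'$ with probability at least $1-CW/x$.*

*Proof.* Consider one stage, in which $A$ holds its blocks after height $m$. Put $C_0=1+5/\alpha$. The stage stops at the first $t$ for which one of the following holds:

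- $u_t\ge\min(2x,1-\alpha)$, which we call success;
- $u_t<x/2$;
- the length of $(m,t]$ is at least $C_0/x$.

Up to that time, $p_n\le4x$. Define the stopped martingales

$$M_t=\sum_{n=m+1}^ta_n(\zeta_n-p_n),\qquad M'_t=\sum_{n=m+1}^ta_{n+1}(\zeta_n-p_n),$$

reading $a_{m'+1}$ as $0$. Each has variance at most $4xW$. By Doob's inequality, both stay below $x/8$ in absolute value, except with probability $512W/x$.

On that event, (9) gives, up to and including the stopping time,

$$u_t\ge x+M_t+\frac{\alpha x}2\Big(M'_{t-1}+\frac x2\sum_{n=m+2}^ta_n\Big)\ge\frac{3x}4+\frac{\alpha x^2}4\sum_{n=m+2}^ta_n .$$

This excludes $u_t<x/2$. It also gives $u_t\ge2x$ if the length reaches $C_0/x$. So the stage succeeds, and it uses length at most $(C_0+1)/x$.

Repeat with $2x,4x,\dots$ in place of $x$ until the stake is at least $1-\alpha$. The lengths and the failure probabilities both sum geometrically. ∎

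### B.3 Combining the phases

Suppose, for a contradiction, that $\mathcal E(r,v)\le\varepsilon<1$ along a subsequence. Put $\bar V=\log(1/(1-\varepsilon))$. The honest strategy is available to $A$, so (1) gives $-\sum_n\log(1-a_n^2)\le\bar V$. Since $-\log(1-a)\le a-\log(1-a^2)$, we obtain

$$V_T\le\bar V,\qquad \sum_na_n\ge L-\bar V .$$

Hence $\sigma_T\ge\bar s+3\eta$ for some fixed $\eta>0$ and all large $T$.

Fix $\alpha\in(0,1/2)$ with $(1-\alpha)^2>\varepsilon$. Call a position *winning* if Lemma 3 takes $A$ from it to stake $1-\alpha$ with probability $1-O(1/K)$. After reaching that stake, $A$ plays honestly, so the conditional mean of $v_A(T)$ is at least $1-\alpha$.

It suffices to show that $A$ can reach a winning position with probability at least $v$. Jensen's inequality then gives $\mathcal E(r,v)\ge(1-o(1))(1-\alpha-v)^2>\varepsilon$, which is a contradiction.

We will use twice that an honest $A$ wins any given block $n$ with probability exactly $v$, and then has $u_n\ge a_n$. Let $n_1$ and $n_2$ be the first indices at which $\sigma_n$ reaches $\bar s+\eta$ and $\bar s+2\eta$, respectively.

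**Case 1: $V_{n_2}\le K^3/B$.** Put $\bar u=K^4/B$. Every position with $n\le n_1$ and $u_n\ge\bar u$ is winning, because $(n,n_2]$ has length at least $\eta B-1$ and noise at most $\bar u/K$. If $a_n\ge\bar u$ for some $n\le n_1$, winning that block suffices. So assume there is no such block.

If $y_0>0$, Lemma 2 applies with $m=0$. It gives probability at least $B^{-1+\chi}$, which exceeds $v=O(1/B)$.

If $y_0=0$, let $m$ be the first index with $\sigma_m\ge\eta/2$. By Cauchy–Schwarz and $\lambda=O(K)$,

$$V_m\ge\frac{(\eta B/2)^2}{T}=\frac{\eta^2}{\lambda B}\ge\frac{12\beta}{B}.$$

Lemma 1 on $(0,m]$ shows that $Bu_m\ge3\beta$ with probability at least $vBK^{-O(1)}$. Lemma 2 then applies, with $m'+1\le n_1$. The total probability is at least $vB^\chi K^{-O(1)}\ge v$.

**Case 2: $V_{n_2}>K^3/B$.** We first find a noisy window followed by a quiet one. Put $t_0=n_2$ and $x_i=\min(V_{t_i},K^{-5})$. Let $t_{i+1}$ be the first index for which $(t_i,t_{i+1}]$ has length at least $K/x_i$. Stop at the first such window whose noise is at most $x_i/K$.

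Each window has length at most $2K/x_i$. While $x_i<K^{-5}$, we have $x_i\ge(1+1/K)^iK^3/B$, so these windows have total length $O(B/K)$. There are at most $\bar VK^6+1$ windows with $x_i=K^{-5}$, each of length at most $2K^6$. The total length is $o(B)$, so the procedure stops before the blocks run out.

Let $(t,t^+]$ be the last window, and let $x$ be its value of $x_i$. Let $m<t$ be the largest index with $V_t-V_m\ge x$.

Suppose that $a_n\ge Kx$ for some $n\in(m,t]$. The window $(n,t^+]$ has noise at most $2x$ and length at least $K/x$. So winning block $n$ gives a winning position, and this has probability $v$.

Otherwise, the noise of $(m,t]$ lies between $x$ and $x+K^2x^2\le2x$. Let $A$ play honestly up to height $m$.

- If $u_m\ge Kx$, the position is already winning, because $(m,t^+]$ has noise at most $3x$.
- If $u_m<Kx$, apply Lemma 1 on $(m,t]$ with $\bar u=Kx$. It gives $u_t\ge x/4$ with probability at least $u_m/(4096K^4x)\ge u_m$. That position is winning, because $(t,t^+]$ has length at least $K/x$ and noise at most $x/K$.

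In both situations, the conditional probability of reaching a winning position is at least $u_m$. Since $\mathbb Eu_m=v$, the proof is complete. ∎
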